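# MULTICUT AND INTEGRAL MULTIFLOW IN ARBITRARY DIRECTED TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that in any directed tree with $n$ vertices and $K$ commodities, a minimum multicut and a maximum integral multiflow can be obtained from $\lceil\log_2 n\rceil+1$ maximum flow computations in networks of linear size. This yields deterministic strongly polynomial algorithms running in $O(Kn)$ time and in $O(K)+n^{\omega+o(1)}$ time, where $\omega<2.372$ is the exponent of matrix multiplication. The first bound was known for rooted trees and for unit capacities. For directed trees with at most $r$ roots, and more generally of width at most $r$, we obtain the strongly polynomial bound $O(K)+r^2n^{1+o(1)}$.

**keywords.** maximum integral multiflow, minimum multicut, directed tree, maximum closure, strongly polynomial algorithm.

## 1. Introduction

Let $T=(V,E)$ be a directed tree, or *ditree*: an arbitrary orientation of a tree on $n$ vertices. Each edge $e$ has a positive integral capacity $u_e$. There are $K\ge1$ commodities, and commodity $k$ follows a directed path $p_k$ from a source $s_k$ to a sink $t_k\ne s_k$. The integral multiflow problem asks for integral amounts to send on these paths, within the capacities and with the largest total. The multicut problem asks for a set of edges of least total capacity that meets every $p_k$.

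In undirected trees both problems are NP-hard [5]. In ditrees they are polynomial and have the same optimal value. Costa, Létocart and Roupin [2] solved them in $O(\min(Kn,n^2))$ time when the ditree is rooted, and showed that their greedy method fails on a ditree with two roots. For arbitrary ditrees with unit capacities, Durand de Gévigney et al. [4] obtained $O(Kn)$.

With general capacities one uses minimum cost flow. The best strongly polynomial bound we have found in the literature comes from Orlin's algorithm [10], which takes $O(n\log n\,(K+n\log n))$ time on the uncapacitated formulation. If the time may depend on the largest capacity $U$, then $(n+K)^{1+o(1)}\log U$ is possible [1]; see also the near-linear algorithm of [17]. Like [2], we seek bounds that do not depend on the capacities. Arithmetic operations and comparisons have unit cost, and all numbers must keep polynomial length.

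We remove the assumption that the tree is rooted. Call a vertex a *root* if no edge enters it and a *tip* if no edge leaves it. Let $r^-(v)$ be the number of roots that reach $v$, and $r^+(v)$ the number of tips that $v$ reaches; every vertex reaches itself. The *width* of $T$ is $\max_v\min(r^-(v),r^+(v))$. It is at most the number of roots and can be far smaller: every orientation of a path has width 1.

**Theorem.** *In any ditree, a minimum multicut and a maximum integral multiflow can be computed deterministically*

*(a) by at most $\lceil\log_2n\rceil+1$ maximum flow computations in networks with $O(n)$ vertices and $O(n+K)$ arcs, and $O((n+K)\log n)$ further operations;*

*(b) in strongly polynomial time $O(n+K\min(n,K))$;*

*(c) in strongly polynomial time $O(K)+n^{\omega+o(1)}$;*

*(d) in strongly polynomial time $O(K)+r^2n^{1+o(1)}$, where $r$ is the width of the ditree.*

The main new fact is that optimal multicuts of the branches at a vertex can be merged into an optimal multicut of the whole tree by a single minimum cut computation. Its proof uses two standard tools of discrete convexity [8], [9]: raising a potential on a set, and taking the maximum and minimum of two potentials. Parts (b) and (c) then follow from known maximum flow algorithms.

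Part (d) needs its own flow algorithm. We use the rounding and contraction ideas of Tardos [14] and Orlin [10], [11]. From Dadush, Orlin, Sidford and Végh [3] we take the use of small graphs that preserve reachability, and the postponement of all rerouting to the end. They treat networks of small tree-depth. Our separators are instead a few directed paths of any length, which we handle with Thorup's reachability labels [16].

Section 2 restates the two problems in terms of potentials. Section 3 gives the algorithm for all ditrees, with its proof and its complexity. Section 4 deals with ditrees of small width.

## 2. The dual problems and their potentials

The two programs are

$$(IMFP)\qquad \max\ \sum_k f_k\quad\text{s.t.}\quad\sum_{k:\,e\in p_k}f_k\le u_e\ \ \forall e,\qquad f\in\mathbb N^K,$$

$$(IMCP)\qquad \min\ \sum_e u_ec_e\quad\text{s.t.}\quad\sum_{e\in p_k}c_e\ge1\ \ \forall k,\qquad c\in\{0,1\}^E.$$

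No multiflow has a larger value than a multicut, so a multiflow and a multicut of equal value are both optimal.

A *flow* in a digraph is a nonnegative function $g$ on the arcs. Its *divergence* $\partial g(v)$ is the outflow at $v$ minus the inflow. For a function $b$ on the vertices we write $b(X)=\sum_{v\in X}b(v)$. For every function $\pi$ on the vertices,

$$\sum_{(x,y)}g(x,y)\,(\pi(y)-\pi(x))=-\sum_v\partial g(v)\,\pi(v).\tag{1}$$

A *potential* $\pi:V\to\mathbb Z$ is *feasible* if

$$\pi(y)-\pi(x)\ge0\quad\forall(x,y)\in E,\qquad\qquad\pi(t_k)-\pi(s_k)\ge1\quad\forall k.$$

Its cost is $\Gamma(\pi)=\sum_{e=(x,y)}u_e(\pi(y)-\pi(x))$. Since $T$ is a tree, the increments of $\pi$ along the edges can be chosen independently. An increment above 1 can be lowered to 1, which keeps feasibility and lowers the cost. Hence the increments of an optimal potential are an optimal solution of $(IMCP)$.

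The *tight graph* $H(\pi)$ has vertex set $V$. Its arcs are the edges $(x,y)$ with $\pi(y)=\pi(x)$ and the pairs $(s_k,t_k)$ with $\pi(t_k)=\pi(s_k)+1$. A vertex set is *closed* in a digraph if no arc leaves it. Put $b=\partial u$, so that $b(V)=0$. For feasible $\pi$, integrality and (1) give

$$\pi+\mathbf 1_X\text{ is feasible}\iff X\text{ is closed in }H(\pi),\qquad\Gamma(\pi+\mathbf 1_X)=\Gamma(\pi)-b(X).\tag{2}$$

We shall meet two tasks on a digraph $H$ with integral vertex weights $b$.

* **(CS)** Find a closed set of maximum weight.
* **(FL)** Given that the total weight is 0 and that no closed set has positive weight, find an integral flow $g$ with $\partial g=b$.

Each is one maximum flow problem [12]. Give the arcs of $H$ infinite capacity. Add a source $\sigma$, a sink $\tau$, an arc $(\sigma,v)$ of capacity $b(v)$ when $b(v)>0$, and an arc $(v,\tau)$ of capacity $-b(v)$ when $b(v)<0$. Let $B$ be the sum of the positive weights. The cut $X\cup\{\sigma\}$ is finite exactly when $X$ is closed, and its capacity is then $B-b(X)$. In case (FL) the minimum is $B$, so a maximum flow saturates all the added arcs.

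Finally, dynamic trees perform the following operations on a flow $g$ with $m$ arcs in strongly polynomial time $O(m\log m)$ [13], [15].

* **(D1)** Cancel directed cycles, to get an acyclic flow $g'\le g$ with $\partial g'=\partial g$. Every arc then carries at most $\frac12\|\partial g\|_1$.
* **(D2)** Find a flow with the same divergence whose support is a forest. It is integral if $\partial g$ is integral.

## 3. A divide-and-conquer algorithm in ditrees

We compute the multicut first (subsection 3.1) and derive the multiflow from it (subsection 3.2). Subsections 3.3 and 3.4 prove parts (a), (b) and (c) of the theorem.

**3.1. The multicut procedure.** A *centroid* of a tree is a vertex $v$ whose removal leaves components with at most half of the vertices each. A *branch* at $v$ is one such component together with $v$ and the edge joining them. It is an *in-branch* if this edge enters $v$, and an *out-branch* otherwise. Each branch is an instance of the problem, with the commodities whose paths lie in it. The other commodities are *crossing*: they start in an in-branch, pass through $v$ and end in an out-branch.

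**procedure** $Potential(T)$;
**output:** an optimal potential of $T$.

1. If $T$ has one edge, return a potential with increment 1 if there is a commodity, and 0 otherwise.
2. Choose a centroid $v$ and call $Potential$ on every branch at $v$.
3. Add a constant to each result so that it vanishes at $v$. Let $\pi^0$ be their union.
4. Put $\ell(x)=\pi^0(x)-1$ if $x\ne v$ lies in an in-branch, and $\ell(x)=\pi^0(x)$ otherwise.
5. Solve (CS) in $H(\ell)$ with the weights $b=\partial u$ of the current tree. Let $X$ be the solution.
6. Return $\ell+\mathbf 1_X$.

**end** $Potential$;

Let $\pi$ be the potential returned for the whole tree. The multicut $\widehat C$ consists of the edges along which $\pi$ increases.

**3.2. The integral multiflow procedure.** Solve (FL) in $H(\pi)$ with $b=\partial u$, and let $g$ be the solution. Put $\widehat f_k=g(s_k,t_k)$ if the arc of commodity $k$ belongs to $H(\pi)$, and $\widehat f_k=0$ otherwise.

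**3.3. Optimality of the algorithm.**

**Lemma 1.** *The procedure $Potential$ returns an optimal potential.*

*Proof.* We use induction on the number of edges. One edge is clear, so assume that $\pi^0$ is optimal on every branch.

The potential $\ell$ is feasible. Inside a branch, step 4 changes only differences whose head is $v$, and it increases them. For a crossing commodity, $\pi^0(s_k)\le0\le\pi^0(t_k)$, so $\ell(t_k)-\ell(s_k)\ge1$. By (2), step 5 finds the cheapest feasible potential between $\ell$ and $\ell+1$. It remains to show that some optimal potential lies in this range.

Let $\alpha$ be an optimal potential of a branch and $\varphi$ a feasible one. Their pointwise maximum and minimum are feasible. Since the cost is linear,

$$\Gamma(\max(\varphi,\alpha))+\Gamma(\min(\varphi,\alpha))=\Gamma(\varphi)+\Gamma(\alpha).$$

Each term on the left is at least $\Gamma(\alpha)$, so each is at most $\Gamma(\varphi)$. This applies with $\alpha=\pi^0+j$ for every integer $j$.

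Now let $\pi^*$ be optimal for $T$, with $\pi^*(v)=0$. Define

$$\pi'=\begin{cases}\min(\max(\pi^*,\pi^0),\ \pi^0+1)&\text{on out-branches,}\\ \min(\max(\pi^*,\pi^0-1),\ \pi^0)&\text{on in-branches.}\end{cases}$$

Both formulas give $\pi'(v)=0$, and $\ell\le\pi'\le\ell+1$. On each branch, $\pi'$ is feasible and costs no more than $\pi^*$. The branches partition $E$, so $\Gamma(\pi')\le\Gamma(\pi^*)$.

Let $k$ be a crossing commodity. The potentials $\pi^0,\pi^*,\pi'$ are nondecreasing along $p_k$ and vanish at $v$. So all three are nonpositive at $s_k$ and nonnegative at $t_k$. Since $\pi^*$ is feasible and integral, one of two cases occurs.

(i) $\pi^*(t_k)\ge1$. Then $\pi'(t_k)\ge\min(\pi^*(t_k),\pi^0(t_k)+1)\ge1$.

(ii) $\pi^*(s_k)\le-1$. Then $\pi'(s_k)\le\max(\pi^*(s_k),\pi^0(s_k)-1)\le-1$.

In both cases $\pi'(t_k)-\pi'(s_k)\ge1$. Thus $\pi'$ is feasible for $T$, and hence optimal. □

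**Lemma 2.** *The vector $\widehat f$ is well defined and is a maximum integral multiflow. Its value is the capacity of the minimum multicut $\widehat C$.*

*Proof.* By Lemma 1 and (2), no closed set of $H(\pi)$ has positive weight, so (FL) applies. Move the flow of each commodity arc $(s_k,t_k)$ onto $p_k$. This gives a flow on $T$ with divergence $\partial u$. A flow on a tree is determined by its divergence, so

$$g(e)+\sum_{k:\,e\in p_k}\widehat f_k=u_e\qquad\forall e\in E,$$

where $g(e)=0$ if $e$ is not in $H(\pi)$. Hence $\widehat f$ respects the capacities. In $H(\pi)$ the potential increases by 0 on tree edges and by 1 on commodity arcs. Applying (1) to $g$ and to $u$ gives $\sum_k\widehat f_k=\Gamma(\pi)=\sum_{e\in\widehat C}u_e$. □

**3.4. Complexity of the algorithm.** We first delete repeated commodities by bucket sorting, in $O(n+K)$ time. Fewer than $n^2$ remain.

If a tree has $m$ edges, each branch at a centroid has at most $\lceil m/2\rceil$. So the trees at depth $i$ of the recursion have at most $\lceil(n-1)/2^i\rceil$ edges, and step 5 occurs at no more than $\lceil\log_2n\rceil$ depths. Trees of the same depth share no edge and no commodity. Their tasks (CS) can be solved together, on a disjoint union with at most $2n$ vertices and $n+K$ arcs. The other steps take $O(n+K)$ time per depth. Subsection 3.2 needs one more maximum flow, followed by (D2). This proves (a).

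For (b) and (c) we solve the tasks separately. A maximum flow with $N$ vertices and $M$ arcs takes strongly polynomial time $O(NM)$ [7], [11]. Depth $i$ therefore costs $O(2^{-i}n(n+K))$, and the total is $O(n(n+K))$.

To obtain (b), we shrink the tree beforehand in $O(n+K)$ time. Count the paths through each edge by subtree sums, and contract the edges on no path. Every leaf is now a source or a sink. At a vertex of degree 2 that is neither, the two edges lie on the same paths, and we replace them by one edge with the smaller capacity. At most $2K$ vertices of degree at most 2 remain, hence at most $\min(n,4K)$ vertices in all. This proves (b).

By [3, Theorem 1.1], a maximum flow in a network with $N$ vertices and $O(N)$ arcs of finite capacity takes deterministic strongly polynomial time $N^{\omega+o(1)}$. The networks of Section 2 have this form. Summing over the recursion proves (c).

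## 4. A faster algorithm in ditrees of small width

We keep the algorithm of Section 3 and solve (CS) and (FL) faster, using the structure of the tight graphs.

**4.1. Chain forests.** A *chain forest* of a digraph is a partition of its vertices into directed paths, called *chains*, arranged as the nodes of a rooted forest. The ends of every arc must lie on *comparable* chains: the two chains are equal, or one is an ancestor of the other. The *depth* is the largest number of chains on a root-to-leaf path of the forest.

We use the *centroid decomposition* of $T$: remove a centroid and continue in each component. Let $T_v$ be the subtree in which $v$ is chosen. Passing to a subtree does not increase $r^-(v)$ or $r^+(v)$. So if $T$ has width at most $r$, we can assign to $v$ one of two types.

* *Type in:* the vertices of $T_v$ that reach $v$ are partitioned into at most $r$ directed paths.
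* *Type out:* the vertices of $T_v$ that $v$ reaches are partitioned into at most $r$ directed paths.

The decomposition and all these paths are found in $O(n\log n)$ time.

**Lemma 3.** *If $T$ has width at most $r$ and $\pi$ is feasible, a chain forest of $H(\pi)$ of depth $O(r\log n)$ can be built in $O(n\log n)$ time.*

*Proof.* For $v$ of type in, let $Z_v$ consist of the $x\in T_v$ that reach $v$ and satisfy $\pi(x)\ge\pi(v)-1$. For type out, take the $x\in T_v$ reached from $v$ with $\pi(x)\le\pi(v)+1$. Each $Z_v$ splits into at most $2r$ directed paths of $T$ on which $\pi$ is constant. These are paths of $H(\pi)$.

Assign each vertex to the highest centroid $v$ such that $Z_v$ contains it. Let $P$ be one of the paths of $Z_v$, and let $w$ be a centroid above $v$. Then $Z_w\cap P$ is a prefix of $P$ if $w$ has type in, and a suffix otherwise. So the vertices of $P$ assigned to $v$ form a subpath. The nonempty subpaths are our chains. Stack the chains of $v$ one above another, and put below them the forests built for the components of $T_v-v$. The depth is at most $2r(\log_2n+1)$.

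Let $(x,y)$ be an arc of $H(\pi)$, and let $v$ be the highest centroid on the tree path from $x$ to $y$. This path lies in $T_v$. By symmetry, let $v$ have type in. Then $\pi(x)\ge\pi(y)-1\ge\pi(v)-1$, so $x\in Z_v$. Hence $x$ is assigned to $v$ or to a centroid above it. The centroids to which $x$ and $y$ are assigned both have $y$ in their subtrees, so they are comparable. □

Let $G$ be a digraph with a chain forest of depth $D$, and let $|G|$ count its vertices and arcs. For a chain $Q$, let $G_Q$ be the subgraph induced by $Q$ and its descendants. For $x\in G_Q$, let $\mathrm{first}_Q(x)$ be the first vertex of $Q$ that $x$ reaches in $G_Q$. Let $\mathrm{last}_Q(x)$ be the last vertex of $Q$ that reaches $x$ in $G_Q$. These vertices, when they exist, are the *portals* of $x$.

The *shortcuts* of $G$ are the pairs $(x,\mathrm{first}_Q(x))$, the pairs $(\mathrm{last}_Q(x),x)$, and the pairs $(q,q')$ with $q$ before $q'$ on one chain. Loops are always omitted.

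**Lemma 4.** *(i) A vertex $x$ reaches $y$ in $G$ if and only if, for some $Q$, the portals $\mathrm{first}_Q(x)$ and $\mathrm{last}_Q(y)$ exist and the former does not come after the latter.*

*(ii) In $O(D|G|)$ time one can find all portals and fix, for every shortcut, a simple path of $G$ with the same ends. A flow on $j$ shortcuts can be moved onto these paths in $O(D|G|+j)$ time.*

*Proof.* (i) The condition is clearly sufficient. Conversely, take a path from $x$ to $y$, and let $Q$ be a chain of least depth that it meets. An arc with exactly one end in $G_Q$ has its other end on a proper ancestor of $Q$, so the path stays in $G_Q$. Any of its vertices on $Q$ lies between the two portals.

(ii) Search backwards in $G_Q$ from the vertices of $Q$ in order, never revisiting a vertex. This gives $\mathrm{first}_Q$, and a forest containing a path from each $x$ to $\mathrm{first}_Q(x)$. The computation of $\mathrm{last}_Q$ is symmetric. Flows are moved by subtree sums in these forests and by prefix sums on the chains. Each vertex and arc belongs to at most $D$ graphs $G_Q$. □

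The *compression* of $G$ to a vertex set $S$ keeps $S$ and its portals. Its arcs are the shortcuts between each vertex of $S$ and its portals, and those between consecutive kept vertices of each chain. It has size $O(D|S|)$ and the same reachability on $S$ as $G$. The nonempty traces of the chains, with the inherited ancestor relation, form a chain forest of it.

**4.2. The closed set procedure.** Let $H$ be a digraph with vertex set $W$, $M$ arcs, integral weights $b$ and a chain forest. Form $H_1$ by adding two vertices $\sigma,\tau$ and the arcs $(v,\sigma)$ and $(\tau,v)$ for all $v\in W$. Stack $\sigma$ and $\tau$, as one-vertex chains, above all other chains, and let $D$ be the resulting depth. Extend $b$ by zero to $b_1$, and put

$$N=|W|+2,\qquad\Lambda=N^{\lceil\log_2N\rceil+4}.$$

A vertex set is *admissible* in a digraph if it is closed, contains $\sigma$ and avoids $\tau$. The admissible sets of $H_1$ are the closed sets of $H$ with $\sigma$ added. Those of maximum weight are called *optimal*.

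The procedure works in phases. Phase $l$ starts from a digraph $H_l$ and weights $b_l$. It uses

$$\Delta_l=\max_{v\in W}|b_l(v)|,\qquad\delta_l=\Delta_l/\Lambda^{11},\qquad A_l=\{v\in W:|b_l(v)|\ge\delta_l\}.$$

For $v\in W$, let $\beta_l(v)$ be $b_l(v)/\delta_l$ rounded towards zero. A *transfer* is a pair $(x,y)$ of distinct vertices of $A_l\cup\{\sigma,\tau\}$ such that $x$ reaches $y$ in $H_l$. A *plan* is a flow $z_l$ on a list of at most $\Lambda$ transfers such that

* $\partial z_l=\delta_l\beta_l$ on $W$, and
* some admissible set $X_l$ of $H_l$ is entered by no transfer of the list.

**procedure** $Closedset$;
**for** $l=1,2,\dots$, as long as $b_l$ is not zero on $W$, **do**

1. Compute a plan $z_l$. Call a transfer *heavy* if it carries at least $\Lambda^4\delta_l$, and *light* otherwise.
2. Obtain $H_{l+1}$ from $H_l$ by adding the arc $(y,x)$ for every heavy transfer $(x,y)$.
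3. Call *groups* the connected components formed by the heavy transfers, including single vertices. Obtain $b_{l+1}$ by moving the weight of each group to one of its vertices, choosing $\sigma$ or $\tau$ if the group contains one of them.

**end do**;
Return the vertices of $W$ that $\sigma$ reaches in the last digraph.
**end** $Closedset$;

Plans are computed in small graphs. We say that $G$ *represents* $H_l$ on $S$ if

* $S\subseteq V(G)\subseteq V(H_1)$, and the traces of the chains of $H_1$ form a chain forest of $G$;
* for every arc $(x,y)$ of $G$, the vertex $x$ reaches $y$ in $H_l$;
* $G$ and $H_l$ have the same reachability on $S$.

*Computing a plan.* Let $G$ represent $H_l$ on $S=A_l\cup\{\sigma,\tau\}$, and apply Lemma 4 to $G$. Build a digraph $R$ as follows. Take $S$ and, for each chain $Q$, a path on private copies of the portals of $S$ on $Q$, in their order. For $x\in S$, add an arc from $x$ to the copy of $\mathrm{first}_Q(x)$ and an arc from the copy of $\mathrm{last}_Q(x)$ to $x$.

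Give the arcs of $R$ capacity $N\Lambda^{11}$. Add the source and sink arcs of Section 2 for the weights $\beta_l$, and find an integral maximum flow from $\sigma$ to $\tau$.

Sweep each copied chain, matching the flow that leaves it with flow that entered earlier. Each matched amount, entering from $x$ and leaving to $y\ne x$, is a transfer $(x,y)$. Its *links* are the at most three shortcuts of the walk

$$x,\ \mathrm{first}_Q(x),\ \mathrm{last}_Q(y),\ y.$$

The unused capacity of a source arc $(\sigma,v)$ becomes a transfer $(v,\sigma)$, and that of a sink arc $(v,\tau)$ a transfer $(\tau,v)$. Such a transfer is an arc of $H_1$ and is its own link. Multiplying all amounts by $\delta_l$ gives $z_l$.

We regard all links as distinct arcs, and $z_l$ also as a flow on them. The *reversal* of a link $a$ is a new arc $\bar a$ in the opposite direction. Links and reversals are heavy or light according to their transfer.

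*Scheduling the phases.* The *size* of phase $l$ is $|A_l|$. Order $W$ by decreasing absolute current weight, with a fixed rule for ties. Let $\mathrm{Top}(j)$ consist of $\sigma$, $\tau$ and the first $j$ vertices, or all of them if $j>|W|$. The phases are executed by the call $Run(H_1,6N)$.

**procedure** $Run(G,j)$; *// $j$ is a budget for the total size of the phases*

1. If $j=0$, return. Otherwise let $G'$ be the compression of $G$ to $\mathrm{Top}(j)$.
2. Call $Run(G',\lfloor j/2\rfloor)$, and add to $G'$ the heavy reversals of the phases it executed.
3. If there is no next phase, or its size exceeds the remaining budget, return.
4. Execute that phase using $G'$, and add its heavy reversals to $G'$.
5. Call $Run(G',j')$, where $j'$ is the remaining budget.

**end** $Run$;

**4.3. The flow procedure.** Assume the hypothesis of (FL), and let $Closedset$ have run for $L$ phases. If $L=0$, the zero flow is a solution.

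A link of phase $l$ is an arc of $H_1$ or a shortcut. Replace shortcuts repeatedly by their fixed paths, going up the recursion of $Run$. At most $\lceil\log_2N\rceil+3$ compressions are nested, and the phase itself adds one level of shortcuts. So the link becomes a *walk* of at most $\Lambda$ arcs. Each of them is an arc of $H_1$ or a heavy reversal of an earlier phase.

For each $l$ we construct a flow $d_l$ on the links and reversals of phase $l$ such that

$$\partial(z_l+d_l)=b_l-b_{l+1}.\tag{3}$$

For every light link $a$, put $d_l(a)=0$ and $d_l(\bar a)=z_l(a)$. The divergence still required sums to zero on each group. Route it along a spanning tree of the heavy transfers of the group, using links or reversals according to the sign.

**procedure** $Flow$;
$g\leftarrow0$; $h_{L+1}\leftarrow0$; *// $h_l$ will be a flow on the links of phase $l$*
**for** $l=L$ **down to** 1 **do**

1. Apply (D1) to $d_l+h_{l+1}$, obtaining $d'_l+h'_{l+1}$.
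2. Add $h'_{l+1}$ to $g$, replacing each link by its walk.
3. For each link $a$ of phase $l$, put $h_l(a)=z_l(a)+d'_l(a)-d'_l(\bar a)-g(\bar a)$, then set $g(\bar a)\leftarrow0$.

**end do**;
Add $h_1$ to $g$, replacing each link by its walk. Apply (D2) and return $g$.
**end** $Flow$;

**4.4. Correctness of the procedures.**

**Lemma 5.** *Whatever plans are used, the following hold for every index $l$ that is reached.*

*(i) Every optimal set is admissible in $H_l$, and $b_l(X)=b_1(X)$ for every admissible set $X$ of $H_l$.*

*(ii) If phase $l$ is executed, then $\Delta_{l+1}\le2\Lambda^5\delta_l$, and so $\delta_{l+1}\le2\Lambda^{-6}\delta_l$.*

*(iii) The sizes of phases $1,\dots,l$ sum to at most $6N$.*

*Consequently $Closedset$ stops and solves (CS).*

*Proof.* (i) We use induction on $l$. Let $X$ be optimal. No transfer leaves an admissible set, so $\partial z_l(X_l)=0$. The amount entering $X$ is therefore

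$$\partial z_l(X_l)-\partial z_l(X)\le b_l(X_l)-b_l(X)+N\delta_l\le N\delta_l.$$

Here we used that $X$ and $X_l$ differ only on $W$, where $|b_l-\partial z_l|<\delta_l$. Hence no heavy transfer enters $X$, and $X$ is admissible in $H_{l+1}$.

The vertices of a group reach each other in $H_{l+1}$, so no admissible set of $H_{l+1}$ splits a group. In particular $\sigma$ and $\tau$ lie in different groups, and step 3 preserves the weight of every such set.

(ii) Only light transfers enter or leave a group $J$. If $J\subseteq W$, this gives $|b_l(J)|\le\Lambda\cdot\Lambda^4\delta_l+N\delta_l\le2\Lambda^5\delta_l$. The other groups leave no weight on $W$.

(iii) For $i\le l-2$, part (ii) gives $\Delta_{i+2}\le4\delta_i/\Lambda<\delta_i$. So every vertex of $A_i$ belongs to a group of at least two vertices in phase $i$ or $i+1$. A group of $j\ge2$ vertices turns $j-1\ge j/2$ nonzero weights of $W$ into zeros, and these stay zero. The sizes of all such groups thus sum to at most $2N$. Hence $\sum_{i\le l-2}|A_i|\le4N$, and the last two phases add at most $2N$.

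Every phase has positive size, so the procedure stops. The weights then vanish on $W$, and all admissible sets of the last digraph have the same weight. By (i) they are all optimal. The set reached from $\sigma$ is one of them. □

**Lemma 6.** *The call $Run(H_1,6N)$ executes all the phases, and each $z_l$ it computes is a plan. Phase $l$ has $O(D|A_l|)$ links, and never more than $\Lambda$.*

*Proof.* We proceed by induction along the execution. Suppose first that the graph used in phase $l$ represents $H_l$ on $S=A_l\cup\{\sigma,\tau\}$. By Lemma 4, $R$ and $H_l$ have the same reachability on $S$. By Lemma 5(i), $\sigma$ does not reach $\tau$. The source and sink arcs have total capacity less than $N\Lambda^{11}$, so the source side $Y$ of a minimum cut is closed in $R$.

The maximum flow sends nothing into $Y$. An unsaturated source arc ends in $Y$, and an unsaturated sink arc starts outside $Y$. So no transfer enters $Y\cap S$. Let $X_l$ be the set reached from $Y\cap S$ in $H_l$. It meets $S$ exactly in $Y\cap S$, so it is admissible and no transfer enters it. Flow conservation gives $\partial z_l=\delta_l\beta_l$ on $W$.

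Each match in a sweep exhausts an arc into or out of a copied chain. So there are at most $3D|S|$ transfers and at most $9D|S|\le9N^2\le\Lambda$ links. Thus $z_l$ is a plan.

Next let $G$ represent $H_l$ on a set $S'\supseteq S$, and let it contain the ends of the links of phase $l$. We claim that $G$ with the heavy reversals added represents $H_{l+1}$ on $S'$. The reversals join comparable chains. The links of a heavy transfer $(x,y)$ lie on a closed walk of $H_{l+1}$, so the tail of each reversal reaches its head in $H_{l+1}$. Conversely, a path of $H_{l+1}$ between vertices of $S'$ splits into new arcs $(y,x)$ and paths of $H_l$ between vertices of $S'$. The former are realized by reversals and the latter by paths of $G$. This proves the claim.

The set $A_l$ is an initial segment of the order on $W$, and phase $l$ changes no other weight in $W$. So $\mathrm{Top}(j-|A_l|)$ after the phase is contained in $\mathrm{Top}(j)$ before it. Hence all sets $A_l$ and $\mathrm{Top}(\cdot)$ used during $Run(G,j)$ lie in the set $\mathrm{Top}(j)$ of its step 1. Vertex sets only shrink down the recursion, so the ends of all links created during the call lie in $G'$. By the claim, $G'$ represents the current digraph on that set whenever it is used. This justifies our first supposition.

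Finally, $Run(G,j)$ executes phases until there is none left or the next would exceed the budget. This follows by induction on $j$: if step 4 is executed, more than $\lfloor j/2\rfloor$ has been spent, so $j'\le\lfloor j/2\rfloor$. By Lemma 5(iii), the budget $6N$ suffices. □

**Lemma 7.** *The procedure $Flow$ solves (FL).*

*Proof.* Optimal sets now have weight 0, and every $b_l$ has total 0. By Lemma 5(i), $b_{L+1}$ vanishes at $\sigma$, and hence everywhere.

Put $\rho_l=b_l-\partial z_l$. On $W$ we have $|\rho_l|<\delta_l$. Moreover $\rho_l(X_l)=b_l(X_l)\le0$, whereas $\rho_l(X)=-\partial z_l(X)\ge0$ for an optimal $X$. Both sets contain $\sigma$ and avoid $\tau$, so $|\rho_l(\sigma)|\le N\delta_l$. Since $\rho_l$ has total 0,

$$\|\rho_l\|_1\le4N\delta_l\le\Lambda\delta_l.$$

Take $z_{L+1}$, $\rho_{L+1}$ and $\delta_{L+1}$ to be zero. We show by downward induction on $l$ that

$$d'_l+h'_{l+1}\le\Lambda\delta_l,\qquad|h_l-z_l|\le\Lambda^4\delta_l,\qquad h_l\ge0\tag{4}$$

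on every arc. By (3),

$$\partial(d_l+h_{l+1})=\rho_l-\rho_{l+1}+\partial(h_{l+1}-z_{l+1}).$$

The norm of the right side is at most $\Lambda\delta_l+\Lambda\delta_{l+1}+2\Lambda^5\delta_{l+1}\le2\Lambda\delta_l$, by Lemma 5(ii). So (D1) gives the first inequality of (4).

Each $h'_{i+1}$ with $i\ge l$ uses at most $\Lambda$ links. Each link carries at most $\Lambda\delta_i$ and has a walk of at most $\Lambda$ arcs. In step 3 we therefore have

$$g(\bar a)\le\sum_{i\ge l}\Lambda^3\delta_i\le2\Lambda^3\delta_l.$$

Hence $|h_l(a)-z_l(a)|\le(\Lambda+2\Lambda^3)\delta_l\le\Lambda^4\delta_l$. If $a$ is heavy, this gives $h_l(a)\ge0$. If $a$ is light, then $g(\bar a)=0$ and $d'_l(\bar a)\le d_l(\bar a)=z_l(a)$, so again $h_l(a)\ge0$. This proves (4).

Before iteration $l$ we have

$$\partial\Big(g+h_{l+1}+\sum_{i\le l}(z_i+d_i)\Big)=b_1.$$

For $l=L$ this follows by summing (3), and each iteration preserves it. After iteration $l$, no reversal of phase $l$ is used again. So the final $g$ is a flow in $H_1$ with $\partial g=b_1$.

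In $H_1$ no arc leaves $\sigma$ or enters $\tau$, and $b_1(\sigma)=b_1(\tau)=0$. Hence $g$ uses only arcs of $H$. It is integral by (D2). □

**4.5. Complexity of the algorithm.** Keep $W$ in a balanced search tree. In a call with budget $j\ge1$, the graph $G'$ always has size $O(Dj)$, and Lemma 4 is applied to it at most three times. The recursion has $O(\log N)$ levels, and the budgets of one level sum to at most $6N$. With the first compression of $H_1$, this work takes $O(DM+D^2N\log^2N)$ time. Each $\beta_l(v)$, $v\in A_l$, is found by binary search in $O(\log^2N)$ operations.

The maximum flow problems have $O(DN)$ arcs in total, and integral capacities of $O(\log^2N)$ bits. A maximum flow with $m$ arcs and integral capacities at most $U$ takes deterministic time $m^{1+o(1)}\log U$ [1]. Since $D\le N$, together they take $DN^{1+o(1)}$ time.

In $Flow$, the walks are never written out. We leave flow on shortcuts and undo the applications of Lemma 4 in reverse order, each time moving the flow from the shortcuts onto their paths. Before step 3 of iteration $l$, we undo all those made after phase $l$. Only these can involve a reversal of phase $l$, so the values $g(\bar a)$ are correct. The shortcuts of one application receive flow only from later applications or from the links of its own phase. So each application is undone once, within the time bound above. The uses of (D1) take $O(DN\log N)$ time, and (D2) takes $O(M\log M)$.

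All weights are sums of input weights. All flow values are multiples of $\Lambda^{-11}$ bounded by $\Lambda^{O(1)}\|b\|_1$. Thus (CS) and (FL) are solved in strongly polynomial time

$$O(M(D+\log M))+D^2N^{1+o(1)}.\tag{5}$$

We return to a ditree of width $r$, and first reduce the number of commodities. Assign each commodity to the highest centroid $v$ on its path. This is the nearest common ancestor of $s_k$ and $t_k$ in the centroid decomposition, found in constant time after linear preprocessing [6].

Let $v$ have type in; type out is symmetric. Consider the commodities assigned to $v$ that have the same sink, and whose sources lie on the same one of the at most $r$ paths of $v$. Keep only the one whose source comes last. Its path is contained in the paths of the others, so the multicuts do not change, and the others receive flow 0. With a table of size $r|T_v|$ for each $v$, this takes $O(K+rn\log n)$ time and leaves $O(rn\log n)$ commodities.

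Now run the algorithm of Section 3. Every subtree has width at most $r$, so Lemma 3 gives $D=O(r\log n)$ for every tight graph. At each depth of the recursion these graphs have $O(n)$ vertices and $O(rn\log n)$ arcs in total. By (5), the whole computation takes $O(K)+r^2n^{1+o(1)}$ time. This proves (d).

## 5. Conclusion

The $O(Kn)$ bound of [2] holds in every ditree, and a logarithmic number of maximum flows replaces the minimum cost flow. Any faster maximum flow algorithm thus carries over to both problems.

Orlin's algorithm takes $O(n^2\log^2n)$ time when $K=\Theta(n)$ and $O(n^3\log n)$ time when $K=\Theta(n^2)$. Our bounds for arbitrary ditrees are $O(n^2)$ and $n^{\omega+o(1)}$ respectively. When the width is $n^{o(1)}$, and in particular for any fixed number of roots, the time is almost linear.

The $O(n^2)$ bound of [2], for distinct commodities, now holds up to width $n^{1/2-\varepsilon}$ for any fixed $\varepsilon>0$. We have not obtained it for all ditrees. A directed star already encodes an arbitrary bipartite $b$-matching problem, and part (c) matches the strongly polynomial bound proved for that special case in [3].
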